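# A Short Proof and a Correction of the Superspreader Theorem for Permutation Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Shi, Li and Lerman (NeurIPS 2020) concerns permutation synchronization when all corrupted edges meet one node. It bounds the error of one iteration of cycle-edge message passing (CEMP) and asserts that least squares methods can fail. We show that the first assertion is false as printed, even for uniformly random corruption, so it cannot be proved at its stated strength. We give a short proof of the same bound with a corrected exponent, and we determine exactly when the printed bound holds for all values of the reweighting parameter. We also give a short proof of the second assertion, with a quantitative lower bound on the error. Both proofs rest on a single function on the permutation group.

## 1 Introduction

Matching keypoints consistently across many images leads to permutation synchronization [9]. Each node of a graph holds an unknown permutation, and each edge carries a measurement of the relative permutation of its endpoints. One poor image may spoil most of the measurements at its node. Shi, Li and Lerman [1] introduced the superspreader model to describe this situation, and their Theorem 5.2 compares CEMP with least squares in it.

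After a change of coordinates, the data in this model reduce to the graph and an i.i.d. sample of permutations, and the truth becomes the identity. Let $f(y)$ be the mean distance from $y$ to a sample point. CEMP succeeds if the identity is the unique minimizer of $f$ *among the possible sample values*. Least squares fails unless the identity minimizes $f$ *over the whole group*.

### 1.1 Relevant Works

The closest work is [1], and we know of no other proof or correction of its theorem. We keep two of its ideas: comparing the total weights of corrupted and uncorrupted triangles, and examining the least squares update at the corrupted node.

CEMP is due to Lerman and Shi [2], who also observed that a triangle with two correct edges reveals the corruption level of the third. Their guarantees, and the extensions in [3, 4], assume uniform corruption or a small fraction of corrupted cycles at each edge. The projected power method (PPM) [6] was recently analyzed under uniform corruption by Huroyan and Lerman [5]. Our change of coordinates is standard and appears, for example, in [5]. In these coordinates, the CEMP weights are asymptotically a Hamming version of the soft medoid weights of Geisler, Zügner and Günnemann [7]. Our proofs invoke no result from any of these papers.

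### 1.2 This Work

- We prove the CEMP bound of [1] with a margin in place of the mean corruption level (Theorem 4.1(i)). The argument in [1] treats four types of triangles and three types of edges. Ours uses one concentration lemma and one comparison of weights that covers every edge.
- We prove that least squares fails (Theorem 4.1(ii)). The argument in [1] is rigorous for a PPM step from the ground truth and informal for general least squares. Ours uses the triangle inequality and covers all minimizers and all fixed points of PPM.
- We show that a correction is unavoidable, by computing the limit of the CEMP error (Proposition 4.2).

We fix notation in §2 and locate the error of [1] in §3. The results are stated in §4, examples follow in §5, and §6 concludes. The appendix contains the proofs.

## 2 Preliminaries

### 2.1 Permutation Synchronization

Let $\mathscr P_m$ be the group of $m\times m$ permutation matrices, and let
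$$d(X,Y)=\|X-Y\|_F^2/(2m)=1-\langle X,Y\rangle/m .$$
This is the fraction of rows in which $X$ and $Y$ differ. It is therefore a metric, bounded by $1$ and invariant under left and right multiplication.

The nodes of a graph $G([n],E)$ carry unknown $P_i^*\in\mathscr P_m$. For $ij\in E$ we observe $\tilde X_{ij}=\tilde X_{ji}^\top\in\mathscr P_m$, a measurement of $X^*_{ij}=P_i^*P_j^{*\top}$. Its corruption level is $s^*_{ij}=d(\tilde X_{ij},X^*_{ij})$, and its affinity is $A^*(i,j)=1-s^*_{ij}$. We write $N(i)$ for the neighbors of $i$, and $N(ij)=N(i)\cap N(j)$. The abbreviation w.h.p. means with probability tending to $1$ as $n\to\infty$.

### 2.2 CEMP and Least Squares

For $ij\in E$ and $k\in N(ij)$, let $d_{ijk}=d(\tilde X_{ij},\tilde X_{ik}\tilde X_{kj})$. The initialization and first iteration of CEMP with parameter $\beta\ge0$ are
$$s_{ij}=\frac1{|N(ij)|}\sum_{k\in N(ij)}d_{ijk},\qquad 
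s'_{ij}=\frac{\sum_{k\in N(ij)}e^{-\beta(s_{ik}+s_{kj})}\,d_{ijk}}{\sum_{k\in N(ij)}e^{-\beta(s_{ik}+s_{kj})}}. \tag{1}$$
In the notation of [1], $\beta=\beta_0$, $A_{\mathrm{init},(0)}=1-s$ and $A_{\mathrm{init},(1)}=1-s'$. The quantity to be bounded is
$$\mathrm{err}(\beta)=\|A_{\mathrm{init},(1)}-A^*\|_\infty=\max_{ij\in E}|s'_{ij}-s^*_{ij}|.$$

An estimate $(\hat P_i)_{i\in[n]}$ yields $\hat X_{ij}=\hat P_i\hat P_j^\top$, residuals $\hat s_{ij}=d(\hat X_{ij},\tilde X_{ij})$ and affinities $\hat A=1-\hat s$. Least squares minimizes $\sum_{ij\in E}\hat s_{ij}$. A PPM step replaces each $\hat P_i$ by a minimizer of $\sum_{j\in N(i)}d(P,\tilde X_{ij}\hat P_j)$ over $P\in\mathscr P_m$. Under the convention $\tilde X_{ii}=I$, the term $d(P,\hat P_i)$ is added to this sum.

### 2.3 The Superspreader Model

**Definition 2.1** ([1]). The graph is an Erdős–Rényi graph $G(n,p)$ with a distinguished node $o$, whose incident edges we call *spokes*. The $P_i^*$ are i.i.d. with law $\mathcal D_P$. Independently, each spoke is *bad* with probability $1-\varepsilon$, in which case its measurement is a fresh sample from a law $\mathcal D_X$. All other measurements are exact. Here $0<\varepsilon,p\le1$.

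Throughout, probabilities, expectations and hypotheses are conditional on $P_o^*$. We generate $\tilde X_{oj}$ for every $j\ne o$, whether or not $oj\in E$, and set
$$Y_j=P_o^{*\top}\tilde X_{oj}P_j^* .$$
The $Y_j$ are i.i.d. and independent of the graph. Each is distributed as a variable $Y$ that equals $I$ with probability $\varepsilon$ and otherwise equals $Z=P_o^{*\top}XP$, with independent $X\sim\mathcal D_X$ and $P\sim\mathcal D_P$. By the invariance of $d$,
$$s^*_{oj}=d(Y_j,I),\qquad d_{ojk}=d(Y_j,Y_k). \tag{2}$$
Let $\mu=\mathbb E\,d(Z,I)$. We assume that $\mu>0$ and $\varepsilon<1$, since otherwise all measurements are exact. Define
$$f(y)=\mathbb E\,d(y,Y),\qquad g(y)=f(y)-f(I)=\varepsilon\,d(y,I)+(1-\varepsilon)\big(\mathbb E\,d(y,Z)-\mu\big). \tag{3}$$

## 3 Drawbacks of the Existing Statement

Theorem 5.2 of [1] assumes that $\mathbb E\,d(\tilde X_{ko}\tilde X_{oj},X^*_{kj})\ge\mu$ for bad spokes $oj$ and $ok$. The distance here equals $d(Y_k,Y_j)$. Depending on whether $Y_k$ is held fixed or averaged over, the hypothesis reads
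$$\mathbb E\,d(y,Z)\ge\mu\quad\text{for all $y$ in the support of $Z$}, \tag{H}$$
or, with $Z'$ an independent copy of $Z$,
$$\mathbb E\,d(Z',Z)\ge\mu. \tag{H$'$}$$
Clearly (H) implies (H′). Let
$$B_\tau(\beta)=\frac{2-\varepsilon}{2-\varepsilon+\varepsilon e^{\beta\tau\varepsilon/2}} .$$
The printed conclusion is that, for $n=\Omega(1/(\mu^2\varepsilon^2p^2))$, with high probability
$$\mathrm{err}(\beta)\le B_\mu(\beta). \tag{4}$$

**This is false under either reading** (Example 5.1). The proof in [1, §A.3.1] applies Hoeffding's inequality to the terms $d(Y_j,Y_k)$, $k\in N(oj)$, as if they were independent. They all involve $Y_j$, however, and are in general independent only given $Y_j$. Thus $s_{oj}$ concentrates around the random number $f(Y_j)$, which need not be close to its mean over bad spokes. For large $\beta$, the error is governed by the wrong value of $Y$ with the smallest $f$.

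The sample size also needs care. If $p=C/\sqrt n$, an edge lies in no triangle with probability about $e^{-C^2}$, and then (1) is undefined. We therefore state the failure probability explicitly. It has the same form as in the proof in [1].

## 4 Theoretical Guarantees for Nonuniform Corruption

Two minima of $g$ control the two methods:
$$\gamma=\min\{g(y):\ y\ne I,\ \Pr(Y=y)>0\},\qquad \Delta=-\min_{y\in\mathscr P_m}g(y).$$
We call $\gamma$ the *margin*. An estimate is *stable* if changing $\hat P_o$ alone cannot lower $\sum_{ij\in E}\hat s_{ij}$ by more than $1$. Every global or blockwise local least squares minimizer is stable. So is every fixed point of PPM, under either convention for the diagonal.

**Theorem 4.1.** *Consider the superspreader model, and let $L=(n-2)p^2/2$.*

*(i) Suppose that $0<\tau\le1$, $\gamma\ge\tau\varepsilon$ and $L\ge6/(\tau\varepsilon)$. With probability at least $1-n^2p\,e^{-L/4}-4np\,e^{-L\tau^2\varepsilon^2/18}$,*
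$$\mathrm{err}(\beta)\le B_\tau(\beta)\quad\text{for all }\beta\ge0 .$$

*(ii) Fix all parameters except $n$, and suppose that $\Delta>0$. Then w.h.p. every stable estimate satisfies*
$$\frac1{|N(o)|}\sum_{j\in N(o)}d(\hat X_{oj},X^*_{oj})\ge\frac\Delta3
\qquad\text{and}\qquad \|\hat A-A^*\|_\infty\ge\frac\Delta6 .$$
*For every $m\ge2$ and $\varepsilon<1/2$, there are distributions with $\Delta>0$.*

The probability in (i) is at least $1-5/n$ once $L\tau^2\varepsilon^2\ge36\log n$. Part (i) relates to the hypothesis of [1] as follows.

- Under (H), equation (3) gives $g(y)\ge\varepsilon\,d(y,I)$ on the support of $Z$. Hence **the printed bound holds with the mean corruption level $\mu$ replaced by the smallest nonzero value of $d(Z,I)$**, both in the bound and in the sample size. This value is at least $2/m$.
- Under (H′), equation (3) gives $\mathbb E\,g(Z)\ge\mu\varepsilon$. The concentration claimed in [1] holds when $f(Z)$ is constant. In that case $\gamma\ge\mu\varepsilon$, and (i) with $\tau=\mu$ gives (4) unchanged.

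Part (ii) covers the precise failure condition of [1], as we check in §A.2. Remark A.2 treats relaxations whose output need not be stable.

The next result identifies which instances of (4) are true. It is not needed for Theorem 4.1.

**Proposition 4.2.** *Fix $\beta\ge0$ and all model parameters except $n$. Then $\mathrm{err}(\beta)$ converges in probability to*
$$\Phi(\beta)=\frac{\mathbb E\big[d(Y,I)\,e^{-\beta g(Y)}\big]}{\mathbb E\big[e^{-\beta g(Y)}\big]} .$$
*Consequently:*

*(a) If $\gamma\ge\mu\varepsilon/2$, then (4) holds w.h.p. for each $\beta\ge0$.*

*(b) If $\gamma<\mu\varepsilon/2$, then (4) fails w.h.p. for each sufficiently large $\beta$.*

*(c) Under (H′), the bound (4) holds w.h.p. for each $\beta\in[0,2]$.*

Part (c) includes the value $\beta_0=1$ used in the experiments of [1].

## 5 Examples

In these examples the law of $Z$ does not depend on $P_o^*$, so our conditioning plays no role. We write $\delta_Q$ for the point mass at $Q$.

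**Example 5.1 (the printed bound fails under (H)).** Let $m\ge6$, let $\mathcal D_X$ be uniform on $\mathscr P_m$, and let $\mathcal D_P$ be arbitrary. Then $Z$ is uniform, so $\mathbb E\,d(y,Z)=1-1/m=\mu$ for all $y$. Thus (H) and (H′) hold, and $g(y)=\varepsilon\,d(y,I)$. The margin is attained at a transposition:
$$\gamma=\frac{2\varepsilon}{m}<\frac{(m-1)\varepsilon}{2m}=\frac{\mu\varepsilon}2 .$$
By Proposition 4.2(b), the bound (4) fails w.h.p. for large $\beta$. If bad edges are required to be wrong with certainty, take $\mathcal D_P=\delta_I$ and $\mathcal D_X$ uniform on the odd permutations. The same computation applies.

**Example 5.2 (under (H′), the error need not be small).** Let $m=6$ and $\mathcal D_P=\delta_I$. Let $\mathcal D_X$ give mass $2/3$ to $\sigma=(1\,2)$ and mass $1/3$ to $\rho=(3\,4\,5\,6)$. Then $d(\sigma,I)=1/3$, $d(\rho,I)=2/3$ and $d(\sigma,\rho)=1$. Hence $\mu=4/9=\mathbb E\,d(Z',Z)$, and (H′) holds. However, $g(\sigma)=(4\varepsilon-1)/9$ and $g(\rho)>0$. For $\varepsilon<1/4$ it follows that $\Phi(\beta)\to1/3$ as $\beta\to\infty$, whereas $B_\mu(\beta)\to0$.

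**Example 5.3 (CEMP succeeds where least squares fails).** Let $m=18$, $\mathcal D_P=\delta_I$ and $Q=(1\,2)$. Let $C_1,\dots,C_4$ be disjoint 4-cycles on $\{3,\dots,18\}$, and let $\mathcal D_X$ be uniform on $QC_1,\dots,QC_4$. These four permutations are at distance $1/3$ from $I$, $2/9$ from $Q$ and $4/9$ from each other. Thus $\mu=1/3$, (H) holds with equality, $\gamma=\mu\varepsilon$ and $g(Q)=(2\varepsilon-1)/9$. For every $\varepsilon<1/2$, both parts of Theorem 4.1 apply, with $\tau=\mu$.

## 6 Conclusion

In the superspreader model, the function $f$ determines whether one CEMP iteration succeeds, and it also explains the failure of least squares. The decay of the CEMP error in $\beta$ is set by the margin, which the mean corruption level does not control. We have not studied whether later iterations can recover from a negative margin.

# Appendix

## A Proofs

We use two classical inequalities.

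- *Chernoff:* a binomial variable with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$.
- *Hoeffding* [8]: an average of $r$ independent $[0,1]$-valued variables differs from its mean by more than $\eta$ with probability at most $2e^{-2\eta^2r}$.

**Lemma A.1.** *Let $\mathcal G$ be the event that $|N(ij)|\ge L$ for all $ij\in E$. Then $\Pr(\mathcal G^c)\le n^2p\,e^{-L/4}$. Moreover, for any $h:\mathscr P_m\times\mathscr P_m\to[0,1]$ and $\eta>0$, the probability that $\mathcal G$ holds and some spoke $oj$ violates*
$$\Big|\frac1{|N(oj)|}\sum_{k\in N(oj)}h(Y_j,Y_k)-\sum_y\Pr(Y=y)\,h(Y_j,y)\Big|\le\eta$$
*is at most $2np\,e^{-2\eta^2L}$.*

*Proof.* Given $ij\in E$, the count $|N(ij)|$ is binomial with mean $2L$. Chernoff's inequality and a union bound give the first claim. Given the graph and $Y_j$, the terms $h(Y_j,Y_k)$ are i.i.d. On $\mathcal G$, each spoke therefore fails with probability at most $2e^{-2\eta^2L}$. The expected number of spokes is at most $np$. ∎

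If $ij$ is not a spoke, then $d_{ijk}=0$ for all $k\ne o$. Hence, on $\mathcal G$,
$$s_{ij}\le1/L\quad\text{for every edge $ij$ that is not a spoke.} \tag{5}$$

### A.1 Proof of Theorem 4.1(i): the guarantee for CEMP

Let $\eta=\tau\varepsilon/6$, so that $1/L\le\eta$. Apply Lemma A.1 to $h=d$ and to $h(x,y)=\mathbf 1\{y=I\}$. With the stated probability, $\mathcal G$ holds and, by (2), every spoke $oj$ satisfies
$$|s_{oj}-f(Y_j)|\le\eta,\qquad |\{k\in N(oj):Y_k=I\}|\ge\tfrac\varepsilon2\,|N(oj)|. \tag{6}$$

Fix any edge $ij$ and any $\beta\ge0$. Call $k\in N(ij)$ *dirty* if $ik$ or $kj$ carries a wrong measurement. Call it *clean* if it is not dirty and $k\ne o$. At least a fraction $\varepsilon/2$ of $N(ij)$ is clean. For a spoke this is (6), and for any other edge every $k\neq o$ is clean.

If $k$ is dirty, the path $ikj$ contains a spoke whose value of $Y$ is not $I$. If $k$ is clean, the path contains at most one spoke, and that spoke has value $I$. So (5) and (6) give
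$$s_{ik}+s_{kj}\ge f(I)+\gamma-\eta\quad(k\text{ dirty}),\qquad s_{ik}+s_{kj}\le f(I)+2\eta\quad(k\text{ clean}).$$
These bounds differ by $\gamma-3\eta\ge\tau\varepsilon/2$. The total weights $W_c$ and $W_d$ of the clean and dirty nodes in (1) thus satisfy
$$W_c\ge\frac{\varepsilon}{2-\varepsilon}\,e^{\beta\tau\varepsilon/2}\,W_d .$$
If $k$ is not dirty, then $\tilde X_{ik}\tilde X_{kj}=X^*_{ij}$, and so $d_{ijk}=s^*_{ij}$. For dirty $k$ we have $|d_{ijk}-s_{ij}^*|\le1$. Therefore
$$|s'_{ij}-s^*_{ij}|\le\frac{W_d}{W_d+W_c}\le B_\tau(\beta).\qquad∎$$

### A.2 Proof of Theorem 4.1(ii): failure of least squares

Choose $Q$ with $g(Q)=-\Delta$, and write $\operatorname{avg}$ for the average over $j\in N(o)$. Given a stable estimate, let $U_j=P_o^{*\top}\hat X_{oj}P_j^*$. Then $\hat s_{oj}=d(U_j,Y_j)$, and the mean error on the spokes is $\bar e=\operatorname{avg}d(U_j,I)$.

Multiplying $\hat P_o$ on the left by $P_o^*QP_o^{*\top}$ turns each $U_j$ into $QU_j$ and affects only the spokes. We apply the triangle inequality, stability, and the triangle inequality again, using $d(QU_j,Q)=d(U_j,I)$:
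$$\begin{aligned}
\operatorname{avg}d(I,Y_j)-\bar e&\le\operatorname{avg}d(U_j,Y_j)\\
&\le\operatorname{avg}d(QU_j,Y_j)+1/|N(o)|\\
&\le\operatorname{avg}d(Q,Y_j)+\bar e+1/|N(o)| .
\end{aligned}$$
The first and last averages do not depend on the estimate. Since $|N(o)|\to\infty$ in probability, they converge in probability to $f(I)$ and $f(Q)$, which differ by $\Delta$. Hence w.h.p. $\bar e\ge\Delta/3$ for all stable estimates.

In particular, some spoke $oj$ has error at least $\Delta/3$. By Lemma A.1 with $h(x,y)=\mathbf 1\{y=I\}$ and $\eta=\varepsilon/2$, w.h.p. every spoke $oj$ has a node $k\in N(oj)$ with $Y_k=I$. For such a node,
$$\Delta/3\le d(\hat X_{oj},X^*_{oj})=d(\hat X_{ok}\hat X_{kj},\tilde X_{ok}\tilde X_{kj})\le\hat s_{ok}+\hat s_{kj}.$$
Since $s^*_{ok}=s^*_{kj}=0$, this gives $\|\hat A-A^*\|_\infty\ge\Delta/6$.

Finally, take $\mathcal D_P=\delta_I$ and $\mathcal D_X=\delta_R$ with $R\ne I$. Then $g(R)=(2\varepsilon-1)\,d(R,I)$, so $\Delta>0$ whenever $\varepsilon<1/2$. ∎

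**The failure condition of [1].** The precise condition in [1, §5 and §A.3.2] asks for a permutation $P_{\rm crpt}\ne P_o^*$ and a number $0<\varepsilon_0<1$ such that, for a bad spoke $oj$,
$$\|\mathbb E(\tilde X_{oj}P_j^*)-P_{\rm crpt}\|_F<\varepsilon_0/2,\qquad 2\varepsilon\sqrt{2m}+(1-2\varepsilon)\varepsilon_0<1 .$$
With $Q=P_o^{*\top}P_{\rm crpt}\neq I$, it gives
$$\|\mathbb EY-Q\|_F\le\varepsilon\sqrt{2m}+(1-\varepsilon)\varepsilon_0/2<(1+\varepsilon\varepsilon_0)/2<1 .$$
As in [1], we use that distinct permutation matrices are at Frobenius distance at least $2$. Thus $Q$ is the unique permutation matrix nearest to $\mathbb EY$, that is, the unique minimizer of $f(y)=1-\langle y,\mathbb EY\rangle/m$. So $\Delta>0$, and part (ii) applies. By the law of large numbers, w.h.p. $Q$ also minimizes $\operatorname{avg}d(y,Y_j)$, with a gap bounded away from zero. A PPM step from the ground truth therefore replaces $P_o^*$ by $P_{\rm crpt}$.

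**Remark A.2 (relaxations).** The rounded output of a spectral or semidefinite relaxation need not be stable. For such methods a failure case follows from symmetry, in the spirit of the ill-posed example in [1, §A.3.2].

Consider any method that respects relabeling at $o$: replacing every $\tilde X_{oj}$ by $R\tilde X_{oj}$ replaces its output $\hat X_{oj}$ by $R\hat X_{oj}$, in distribution. Let $\varepsilon\le1/m$ and $\mathcal D_P=\delta_I$, and choose $\mathcal D_X$ so that $Y$ is uniform on the $m$ cyclic shifts. Relabeling by a cyclic shift $R$ preserves the law of the data, so $\hat X_{oj}$ and $R\hat X_{oj}$ have the same law given the graph. The cyclic shifts sum to the all-ones matrix, so the average of $d(RX,I)$ over them is $1-1/m$ for every $X\in\mathscr P_m$. The expected error on each spoke is therefore $1-1/m$, the same as for a random guess.

### A.3 Proof of Proposition 4.2

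Apply Lemma A.1 with $\eta=n^{-1/3}$ to $h=d$ and to the finitely many functions $h(x,y)=\mathbf 1\{y=y_0\}$, $y_0\in\mathscr P_m$. W.h.p., uniformly over the spokes, $s_{oj}=f(Y_j)+o(1)$, and each $y$ has frequency $\Pr(Y=y)+o(1)$ among the $Y_k$, $k\in N(oj)$. By (1), (2) and (5),
$$s'_{oj}=\sum_y\pi(y)\,d(Y_j,y)+o(1),\qquad \pi(y)=\frac{\Pr(Y=y)\,e^{-\beta g(y)}}{\mathbb E\,e^{-\beta g(Y)}} .$$
By the triangle inequality, the sum differs from $s^*_{oj}=d(Y_j,I)$ by at most $\sum_y\pi(y)\,d(y,I)=\Phi(\beta)$. Equality holds when $Y_j=I$, and w.h.p. such a spoke exists. On every edge that is not a spoke, $s^*_{ij}=0$ and $s'_{ij}\le e^{2\beta}/L\to0$. Thus $\mathrm{err}(\beta)\to\Phi(\beta)$ in probability.

For (a) and (c), let $u=\mathbb E[\mathbf 1\{Z\ne I\}e^{-\beta g(Z)}]$ and $v=e^{-\beta\mu\varepsilon/2}$. Then
$$\Phi(\beta)\le\frac{(1-\varepsilon)u}{\varepsilon+(1-\varepsilon)u},\qquad B_\mu(\beta)=\frac{(2-\varepsilon)v}{\varepsilon+(2-\varepsilon)v}.$$
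Since $2(1-\varepsilon)<2-\varepsilon$, we have $\Phi(\beta)<B_\mu(\beta)$ whenever $u\le2v$. In case (a), $u\le e^{-\beta\gamma}\le v$.

In case (c) we use Hoeffding's lemma [8], which states that $\mathbb E\,e^{-\beta V}\le e^{-\beta\mathbb EV+\beta^2/8}$ if $V$ takes values in an interval of length $1$. For $V=g(Z)$, hypothesis (H′) gives $\mathbb EV\ge\mu\varepsilon$. Hence $u\le e^{1/2}e^{-\beta\mu\varepsilon}\le2v$ for $\beta\le2$.

For (b), let $y$ attain the margin, and put $c=\Pr(Y=y)\,d(y,I)>0$. The numerator of $\Phi(\beta)$ is at least $ce^{-\beta\gamma}$, and its denominator is at most $\max\{1,e^{-\beta\gamma}\}$. Therefore
$$\Phi(\beta)\ge c\,e^{-\beta\max\{\gamma,0\}},\qquad\text{whereas}\qquad B_\mu(\beta)\le(2/\varepsilon)\,e^{-\beta\mu\varepsilon/2}.$$
As $\max\{\gamma,0\}<\mu\varepsilon/2$, we have $\Phi(\beta)>B_\mu(\beta)$ for all sufficiently large $\beta$. ∎
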